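# Suboptimal Explicit Receding Horizon Control with Sharp Bounds on the Number of Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bemporad and Filippi used approximate multiparametric quadratic programming (MPQP) to obtain explicit receding horizon control (RHC) laws with a priori error bounds, stability, and constraint fulfillment. They gave no bound on the number of polyhedral cells. We consider linear systems with a fixed number $n\ge2$ of states, quadratic cost, polyhedral constraints, and standard terminal conditions. We obtain stability, constraint fulfillment, and a value error of at most $\eta x'Qx$ on the whole feasible set with $O(\sigma(\Gamma/\eta)^{n/2}\log^{n-1}(2\Lambda))$ cells. Here $\sigma$ is the number of simplicial cells needed to dissect the feasible set, $\Gamma$ is the quadratic growth constant of the value function, and $\Lambda$ is a Lipschitz constant. On a sublevel set of the infinite-horizon cost shrunk by the factor $1-\delta$, we obtain a closed-loop cost within the factor $1/(1-\eta)$ of the optimum with $O(\delta^{-(n-1)/2}\eta^{-n/2})$ cells. The constant depends only on $n$ and one ratio of scales. The dependence on $(\eta,\Lambda)$ and on $(\eta,\delta)$ is optimal when the numbers of inputs and constraints are unrestricted. Finally, for one fixed five-state plant, every piecewise affine feedback that fulfills the constraints on the whole feasible set has exponentially many pieces in the horizon.

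**Key Words.** Receding horizon control, multiparametric programming, piecewise affine control, error bounds, complexity bounds.

## 1. Introduction

The RHC law of a constrained linear system with quadratic cost is piecewise affine and can be computed offline by MPQP (Ref. 1). The online controller is then a lookup table. Its usefulness depends on the number of cells in the table, which may be very large.

Bemporad and Filippi (Ref. 2) proposed reducing this number by relaxing the optimality conditions while keeping primal feasibility. For the scheme that relaxes only dual feasibility, their Theorem 4.2 bounds the input error, and their Theorem 5.2 guarantees stability and constraint fulfillment on the whole feasible set $X_f$. The reduction in the number of cells is observed in examples but is not part of either theorem. In fact, that scheme may remove no cell at all (Example 6.1).

Other approximate controllers use orthogonal search trees (Ref. 3), interpolation of optimizers on simplices (Ref. 4), or polytopic approximation of the value function (Ref. 5). Malyuta and Açıkmeşe (Ref. 6) bound the depth of a simplicial tree by $O(n^2\log\chi)$, where $\chi$ is a condition number; the resulting bound on the number of cells is a power of $\chi$. Li and You (Ref. 7) give a priori size bounds for ReLU networks that approximate the RHC law. Their bounds are polynomial in the Lipschitz constant of that law, and their guarantees concern convergence to a prescribed neighborhood of the origin from a sublevel set interior to $X_f$.

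In this paper, we prove a priori bounds on the number of cells together with closed-loop guarantees, for fixed $n\ge2$.

(i) On all of $X_f$, the guarantees of Theorem 5.2 of Ref. 2 can be met with $O(\sigma(\Gamma/\eta)^{n/2}\log^{n-1}(2\Lambda))$ cells, with a relative error bound, exponential stability, and a bound on the closed-loop cost (Theorems 4.1 and 5.1). The Lipschitz constant enters only through its logarithm. For fixed algebraic data and bounded constraints, near-optimality therefore costs only polynomially more than feasibility alone (Corollary 5.1).

(ii) If a boundary layer of relative width $\delta$ is given up, the dependence on $\sigma$, $\Lambda$, and the horizon disappears (Theorem 5.2). For a fixed plant with bounded constraints, one table of size polynomial in $1/\delta$ and $1/\eta$ serves all horizons (Corollary 5.2).

(iii) The dependence on $(\eta,\Lambda)$ in (i) and on $(\eta,\delta)$ in Theorem 5.2 is optimal over problems with arbitrarily many inputs and constraints (Theorem 6.1). No bound polynomial in the horizon holds on all of $X_f$, even for a fixed plant and with no optimality requirement (Theorem 6.2).

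Several ingredients are known. Feasibility through vertex interpolation is taken from Ref. 4. The exponent $n/2$ is classical in the approximation of convex bodies (Ref. 8) and is known for the total number of faces (Ref. 9). Counting ellipsoids by an intrinsic volume appears in Ref. 10, which builds on the volume estimate of Ref. 11. Geometric grids are used in Ref. 12 for problems with parameters in the objective only, and exact penalties are standard in RHC (Ref. 13). The contribution here is the cell bounds with closed-loop guarantees, and the lower bounds.

## 2. Receding Horizon Control

Consider the system and constraints

$$x(t+1)=\mathcal Ax(t)+\mathcal Bu(t),\tag{1}$$

$$D_1x(t)+D_2u(t)\le d,\tag{2}$$

where $x\in\mathbb R^n$, $n\ge2$, $u\in\mathbb R^{n_u}$, $(\mathcal A,\mathcal B)$ is stabilizable, and $d>0$. The stage cost is $\ell(x,u)=x'Qx+u'Ru$, with $Q,R$ positive definite. We choose state coordinates in which $Q=I$, so that $x'Qx=|x|^2$. The RHC problem with horizon $T\ge1$ is

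$$\phi^*(x)=\min_U\ J(x,U),\qquad J(x,U)\triangleq x_T'Px_T+\sum_{k=0}^{T-1}\ell(x_k,u_k),\tag{3}$$

where $U=(u_0,\dots,u_{T-1})$, $x_0=x$, the pairs $(x_k,u_k)$ obey (1)–(2), and $x_T\in\Omega$. Eliminating the states turns the constraints into $q$ inequalities

$$AU\le b+Fx.\tag{4}$$

We assume throughout that $P$ is nonnegative definite, that $\Omega$ is a polyhedron with $0\in\operatorname{int}\Omega$, and that for some gain $\mathcal K$, with $\mathcal A_K=\mathcal A+\mathcal B\mathcal K$,

$$\mathcal A_K'P\mathcal A_K+Q+\mathcal K'R\mathcal K\preceq P,\qquad \mathcal A_K\Omega\subseteq\Omega,\qquad (D_1+D_2\mathcal K)x\le d\ \text{ on }\Omega.\tag{5}$$

The Riccati solution and maximal output admissible set used in Theorem 5.2 of Ref. 2 satisfy (5).

The set $X_f$ of states for which (4) is solvable is a polyhedron. On it, the optimizer $U^*$ is continuous and piecewise affine with finitely many pieces (Ref. 1). The set $\mathrm{CR}_\varnothing$, on which the unconstrained minimizer is feasible, is a neighborhood of the origin. Since $J$ is a positive-definite quadratic form, we write $J(x,U)=\|(x,U)\|^2$.

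**Definition 2.1.** A *cell* is a set $\{x:(x,1)\in\mathcal S\}$, where $\mathcal S\subset\mathbb R^n\times\mathbb R_+$ is a cone generated by $n+1$ linearly independent vectors. A *dissection* of a set is a finite family of cells with disjoint interiors whose union is that set.

A cell is described by $n+1$ inequalities, and the bounded cells are the simplices. At a point shared by several cells, a piecewise affine law may use any of them.

Below, $c$ and $C$ denote positive constants that depend only on $n$. By barycentric subdivision, an $n$-dimensional polytope or a pointed $(n+1)$-dimensional cone with $m$ facets has a triangulation with at most $m^n$ members. Hence, cutting each cell by at most $C$ hyperplanes and triangulating multiplies the number of cells by at most $C$.

## 3. Piecewise Affine Approximation of Convex Functions

A function is *$\epsilon$-flat* on a set if it differs there from an affine function by at most $\epsilon$.

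We use the following results on self-concordant barriers (Ref. 14, Sections 2.1, 2.3, and 2.5). Every open convex set $E\subset\mathbb R^{n+1}$ containing no line carries a three times continuously differentiable function $B$, with positive-definite Hessian, which tends to $+\infty$ at the boundary. With $\|h\|_v^2=B''(v)[h,h]$ and a constant $\nu\ge1$ depending only on $n$, it satisfies

$$|B'''(v)[h,h,h]|\le2\|h\|_v^3,\qquad |B'(v)h|\le\sqrt\nu\,\|h\|_v,\qquad B'(v)(w-v)\le\nu\quad(w\in E).\tag{6}$$

Moreover, $v+h\in E$ whenever $\|h\|_v<1$. For any function on an open convex set that has positive-definite Hessian and satisfies the first inequality in (6),

$$(1-a)\|\cdot\|_v\le\|\cdot\|_w\le(1-a)^{-1}\|\cdot\|_v\qquad\text{if }\|w-v\|_v\le a<1.\tag{7}$$

**Lemma 3.1.** Let $O$ be an open convex subset of the unit ball of $\mathbb R^n$, let $f:O\to[0,1]$ be convex, and let $\rho,\epsilon\in(0,1]$. Let $K\subset O$ have distance at least $\rho$ from $\partial O$. Then $K$ is covered by at most $C\rho^{-(n-1)/2}\epsilon^{-n/2}$ simplices in $O$, with disjoint interiors, on each of which $f$ is $\epsilon$-flat.

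**Proof.** It suffices to obtain $\nu\epsilon$-flatness. Let $B$ be a barrier for $E=\{(y,t):y\in O,\ t>f(y)\}$, and define

$$G(y)=\min_t\,[\,t/\epsilon+B(y,t)\,].$$

The bracket is strictly convex in $t$ and tends to $+\infty$ as $t\downarrow f(y)$. By (6), $B_t\ge-\nu/(t-f(y))$, so the bracket increases for large $t$. It therefore has a unique minimizer $\tau(y)$, which is twice continuously differentiable by the implicit function theorem.

Put $v=(y,\tau(y))$ and $p(y)=\epsilon\nabla G(y)$. Differentiation gives

$$\epsilon\nabla B(v)=(p(y),-1),\qquad |h|_y^2\triangleq G''(y)[h,h]=\min_k\|(h,k)\|_v^2,$$

with the minimum at $k=\tau'(y)h$. Differentiating once more and using the optimality of $k$ gives $G'''(y)[h,h,h]=B'''(v)[(h,k),(h,k),(h,k)]$. Hence the norms $|\cdot|_y$ satisfy (7). Let $\mathcal E(y,a)=\{y+h:|h|_y<a\}$.

*Step 1: flatness.* The last inequality in (6) gives

$$f(\tilde y)\ge\tau(y)+p(y)'(\tilde y-y)-\nu\epsilon\qquad(\tilde y\in O).\tag{8}$$

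If $|h|_y<1$, then $v+(h,k)\in E$ for the minimizing $k$, and $|p(y)'h-k|\le\epsilon\sqrt\nu$. Thus $y+h\in O$ and $f(y+h)\le\tau(y)+p(y)'h+\nu\epsilon$. So $f$ is $\nu\epsilon$-flat on $\mathcal E(y,1)\subseteq O$.

*Step 2: volume.* Let $D(y)$ be the distance from $y$ to $\partial O$, and let $O_1=\{y\in O:D(y)\ge\rho/2\}$. The surface area of $O$ is at most $C$, so $\operatorname{vol}\{y\in O:D(y)<s\}\le Cs$. Summing over dyadic values of $s$,

$$\int_{O_1}D^{-(n+1)/2}\,dy\le C\rho^{-(n-1)/2}.$$

By (8), $|p(y)|\le(1+\nu)/D(y)$. The map $p$ is injective and has Jacobian $\epsilon G''$, so

$$\int_{O_1}D^{(n+1)/2}\det(\epsilon G'')\,dy\le C\int_{|p|\le C/\rho}|p|^{-(n+1)/2}\,dp\le C\rho^{-(n-1)/2}.$$

The Cauchy–Schwarz inequality now yields

$$\int_{O_1}\sqrt{\det G''}\,dy\le C\rho^{-(n-1)/2}\epsilon^{-n/2}.\tag{9}$$

*Step 3: covering.* Set $a=1/(12n)$. For $y\in K$, we have $\mathcal E(y,a)\subseteq O_1$, because $D$ is concave and $\mathcal E(y,1)\subseteq O$. By (7), this ellipsoid contributes at least $c$ to the integral (9). A maximal family $y_1,\dots,y_m\in K$ with disjoint ellipsoids $\mathcal E(y_j,a)$ therefore has $m\le C\rho^{-(n-1)/2}\epsilon^{-n/2}$.

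For each $y\in K$, the set $\mathcal E(y,a)$ meets some $\mathcal E(y_j,a)$. Then (7) gives $|y-y_j|_{y_j}<a+a(1-a)^{-2}\le3a$. Let $S_j$ be a regular simplex, for the norm $|\cdot|_{y_j}$, circumscribed about $\mathcal E(y_j,3a)$. Its circumradius is $3na=1/4$. Hence the $S_j$ cover $K$, and $f$ is $\nu\epsilon$-flat on each.

If $S_i$ meets $S_j$, the norms at $y_i$ and $y_j$ agree within a factor 2, and $|y_i-y_j|_{y_j}\le3/4$. The $|\cdot|_{y_j}$-balls of radius $a/2$ around these points $y_i$ are disjoint and lie in $\mathcal E(y_j,1)$. So $S_j$ meets at most $C$ other simplices. Cut $S_j$ by their facet hyperplanes, discard the parts contained in some $S_i$ with $i<j$, and triangulate the rest. □

**Remark 3.1.** If overlapping simplices are acceptable, the barrier is needed only in the analysis. Define

$$S(y)=\{h:\ y\pm h\in O,\ f(y+h)+f(y-h)-2f(y)\le4\nu\epsilon\}.$$

This set is convex and symmetric. On $y+S(y)$, the function $f$ exceeds any tangent at $y$ by at most $4\nu\epsilon$, and $y+S(y)\supseteq\mathcal E(y,1)$ by Step 1. By John's theorem, some simplex lies between $y+cS(y)$ and $y+S(y)$. Repeatedly choose an uncovered point of $K$ and add such a simplex. The ellipsoids of radius $c/3$ at the chosen points are disjoint, so (9) bounds the number of steps.

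The next lemma reaches the boundary of the domain at only a logarithmic cost.

**Lemma 3.2.** Let $\Psi:\mathbb R_+^{n+1}\to\mathbb R_+$ be convex, positively homogeneous, and $\Lambda$-Lipschitz for the 1-norm, with $\Lambda\ge1$. Suppose that $\Psi\le1$ at the unit coordinate vectors. For $\epsilon\in(0,1]$, the orthant is the union of at most $C\epsilon^{-n/2}\log^{n-1}(2\Lambda)$ simplicial cones with disjoint interiors, on each of which $|\Psi(\alpha)-l(\alpha)|\le\epsilon|\alpha|_1$ for some linear function $l$.

**Proof.** Every gradient $p$ of $\Psi$ at an interior point satisfies $p'\alpha\le\Psi(\alpha)$ on the orthant, with equality at that point. Hence $-\Lambda\le p_i\le1$ for all $i$. The supremum of $p'\alpha$ over these gradients extends $\Psi$ to $\mathbb R^{n+1}$.

Split the orthant according to the largest coordinate. By symmetry and homogeneity, it suffices to dissect the cube $\{(1,y):y\in[0,1]^n\}$ into simplices on which

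$$f(y)\triangleq\Psi(1,y)-\sum_iy_i$$

is $2\epsilon$-flat, and then to halve $\epsilon$. The function $f$ is convex and nonincreasing in each coordinate. On $[-1/\Lambda,3]^n$, it takes values in $[-3n,2n+1]$.

Let $L=\lceil\log_2(1+\Lambda)\rceil$ and $a_j=(2^j-1)/(2^L-1)$, $j=-1,\dots,L+1$. Then $a_0=0$, $a_L=1$, and all $a_j$ lie in $[-1/\Lambda,3]$. For $k\in\{0,\dots,L-1\}^n$, put

$$I_k=\prod_i[a_{k_i},a_{k_i+1}],\qquad I_k^+=\prod_i(a_{k_i-1},a_{k_i+2}).$$

Each pair $(I_k,I_k^+)$ is an affine image of $([1,2]^n,(1/2,4)^n)$.

Write $f_k=f(a_{k_1},\dots,a_{k_n})$ and $\mathbf 1=(1,\dots,1)$. By monotonicity, the oscillation of $f$ on $I_k^+$ is at most $\omega_k\triangleq f_{k-\mathbf1}-f_{k+2\cdot\mathbf1}\le C$. The indices $k$ lie on at most $nL^{n-1}$ lines of direction $\mathbf1$. Along each line, the sum of the $\omega_k$ telescopes to at most $3(5n+1)$. Therefore,

$$\sum_k\omega_k\le CL^{n-1}.\tag{10}$$

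Call $I_k$ *rough* if $\omega_k>\epsilon$. For a rough box, apply Lemma 3.1 on $I_k^+$ after rescaling, with $\rho=c$ and tolerance $\epsilon/\omega_k$, and cut the simplices by the facets of $I_k$. This dissects $I_k$ into at most $C(\omega_k/\epsilon)^{n/2}\le C\omega_k\epsilon^{-n/2}$ simplices on which $f$ is $\epsilon$-flat; here we use $n\ge2$. By (10), the rough boxes contribute at most $CL^{n-1}\epsilon^{-n/2}$ simplices, and there are at most $CL^{n-1}/\epsilon$ such boxes.

In each of the $L^{n-1}$ columns obtained by fixing $k_1,\dots,k_{n-1}$, merge consecutive nonrough boxes that have the same value of $\lfloor f_k/\epsilon\rfloor$. By monotonicity, this value changes at most $C/\epsilon$ times per column. Allowing for interruptions by rough boxes, we get at most $CL^{n-1}/\epsilon$ merged boxes. On each, $f$ is within $2\epsilon$ of a constant. Triangulate them, and note that $1/\epsilon\le\epsilon^{-n/2}$. □

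## 4. Approximate MPQP

**4.1. Parameters of the Problem.** Let $\mathcal C$ be the closure of the cone generated by $X_f\times\{1\}$. For $(x,s)\in\mathcal C$ with $s>0$, define

$$z(x,s)=(x,\,sU^*(x/s)),\qquad\psi(x,s)=\|z(x,s)\|=s\sqrt{\phi^*(x/s)}.$$

The map $z$ is continuous and piecewise linear with finitely many pieces. It is therefore Lipschitz, and we extend $z$ and $\psi$ continuously to $\mathcal C$. The function $\sqrt{\phi^*}$ is a partial minimum of a norm over a convex set, so it is convex. Consequently, $\psi$ is convex and positively homogeneous.

**Definition 4.1.** Fix $\gamma>0$ with $\{x:|x|^2\le\gamma\}\subseteq\mathrm{CR}_\varnothing$. Define:

(a) $\sigma$, the least number of cells in a dissection of $X_f$;

(b) $\Gamma\triangleq\sup\{\phi^*(x)/|x|^2:0\ne x\in X_f\}\ge1$;

(c) $\Lambda\ge1$, a Lipschitz constant of $\psi$ for the norm $|x|+\sqrt\gamma\,|s|$.

All three are finite; for $\Gamma$, this follows because $U^*$ is Lipschitz and $U^*(0)=0$. The set $X_f$ may be unbounded, and no nondegeneracy is assumed.

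**4.2. A Priori Bounds on Error and Number of Cells.**

**Theorem 4.1.** For every $\eta\in(0,1)$, there exist a dissection of $X_f$ into

$$N\le C\,\sigma\,(\Gamma/\eta)^{n/2}\log^{n-1}(2\Lambda)\tag{11}$$

cells and a map $\hat U$, affine on each cell, with the following properties. For all $x\in X_f$, the vector $\hat U(x)$ satisfies (4), and $\hat\phi(x)\triangleq J(x,\hat U(x))$ satisfies

$$(\hat u_0-u_0^*)'R(\hat u_0-u_0^*)\le\hat\phi(x)-\phi^*(x)\le\eta|x|^2.\tag{12}$$

**Proof.** Take the $\sigma$ cones of a smallest dissection. Cut them by the coordinate hyperplanes of the $x$-space and then, in each orthant, by the hyperplane $|x|_1=\sqrt\gamma\,s$. Triangulation gives at most $C\sigma$ simplicial cones. On those with $|x|_1\le\sqrt\gamma\,s$, use the unconstrained optimizer, which is linear and exact.

Each remaining cone has generators $v_i=(x^i,s_i)$, $i=0,\dots,n$, with $|x^i|_1\ge\sqrt\gamma\,s_i$ and all $x^i$ in one orthant. In particular $x^i\ne0$, and we scale so that $|x^i|_1=1$. If $(x,s)=\sum_i\alpha_iv_i$ with $\alpha\ge0$, then $|\alpha|_1=|x|_1$.

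Since $\psi(x,s)\le\sqrt\Gamma\,|x|$ and $|x^i|+\sqrt\gamma\,s_i\le2$, the function

$$\Psi(\alpha)=\Gamma^{-1/2}\,\psi\Big(\sum_i\alpha_iv_i\Big)$$

satisfies the hypotheses of Lemma 3.2 with Lipschitz constant $2\Lambda$. Apply that lemma with $\epsilon=\eta/(8\sqrt n\,\Gamma)$. The total number of cones obtained satisfies (11).

On one of these cones, with generators $w_0,\dots,w_n$, define the linear map

$$\hat z\Big(\sum_j\beta_jw_j\Big)=\sum_j\beta_j\,z(w_j).$$

Its first component is $x$, so we may write $\hat z(x,1)=(x,\hat U(x))$. The inequality $AU\le sb+Fx$ holds at each generator, hence on the cone. Thus $\hat U(x)$ satisfies (4).

On the cone, $\psi$ is within $\epsilon\sqrt\Gamma\,|x|_1$ of a linear function, and $|x|_1$ is itself linear. Using this at the generators and at $(x,1)=\sum_j\beta_jw_j$, we obtain

$$\sqrt{\hat\phi(x)}\le\sum_j\beta_j\psi(w_j)\le\psi(x,1)+2\epsilon\sqrt\Gamma\,|x|_1\le\sqrt{\phi^*(x)}+\frac{\eta|x|}{4\sqrt\Gamma}.$$

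Squaring and using $\phi^*(x)\le\Gamma|x|^2$ gives the second inequality in (12).

Finally, $z(x,1)$ is the point of least norm in the convex set of feasible pairs with initial state $x$. Hence $\|\hat z(x,1)-z(x,1)\|^2\le\hat\phi(x)-\phi^*(x)$, which implies the first inequality. □

The bound (12) is relative, whereas that of Theorem 4.2 of Ref. 2 is absolute. On any bounded set of states, (12) gives every prescribed absolute tolerance.

## 5. Suboptimal Receding Horizon Control

**5.1. Feasibility and Stability.**

**Theorem 5.1.** Apply $u(t)=\hat u_0(x(t))$, with $\hat U$ from Theorem 4.1. For every $x(0)\in X_f$, the state remains in $X_f$, the constraints (2) hold at all times, and

$$|x(t)|^2\le\Gamma\Big(1-\frac{1-\eta}\Gamma\Big)^t|x(0)|^2,\qquad\sum_{t\ge0}\ell(x(t),u(t))\le\frac{\phi^*(x(0))}{1-\eta}.$$

**Proof.** We use the shifted sequence, as in Ref. 2. Delete the first input of $\hat U(x(t))$ and append $\mathcal K$ times the predicted terminal state. By (5), the result is feasible at $x(t+1)$ and has cost at most $\hat\phi(x(t))-\ell(x(t),u(t))$. By (12),

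$$\phi^*(x(t+1))\le\phi^*(x(t))-(1-\eta)\,\ell(x(t),u(t)).$$

Summation gives the cost bound. The decay bound follows from $|x|^2\le\phi^*(x)\le\Gamma|x|^2$. □

**5.2. Complexity as a Function of the Horizon.** Let $\kappa$ be the least number of affine maps such that, at each $x\in X_f$, at least one of them satisfies (4). Every feasible piecewise affine solution has at least $\kappa$ pieces, whatever its cost.

**Corollary 5.1.** Fix all data of (3) except $T$. Assume that they are algebraic numbers and that (2) defines a bounded set of pairs $(x,u)$. Then Theorems 4.1 and 5.1 hold with

$$N=O(\sigma\,T^{3n/2-1}\eta^{-n/2}),\qquad\text{and}\qquad\sigma=O((\kappa T)^{2n}),$$

where the constants depend on the fixed data.

**Proof.** We have $\phi^*(x)\le x'Px$ on $\Omega$ and $\phi^*=O(T)$ on $X_f$. Hence $\Gamma=O(T)$.

Keep the predicted states as variables in (3). By Carathéodory's theorem, each affine piece of the optimizer solves a nonsingular KKT system formed from the dynamics and a linearly independent set of active constraints. Its matrix has order $O(T)$ and $O(1)$ nonzero entries per row, taken from a fixed finite set. After multiplication by a fixed integer, these entries are algebraic integers of a fixed number field.

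By Hadamard's inequality, all minors and their conjugates have modulus at most $e^{O(T)}$. The product of the conjugates of the determinant is a nonzero integer, so the determinant has modulus at least $e^{-O(T)}$. By Cramer's rule, all affine pieces, including the unconstrained one, have coefficients of modulus at most $e^{O(T)}$. We can therefore take $\gamma\ge e^{-O(T)}$ and $\Lambda\le e^{O(T)}$, and (11) gives the first claim.

Each of the $\kappa$ maps is feasible on a polyhedron with $q=O(T)$ inequalities, and these polyhedra have union $X_f$. Their hyperplanes cut $X_f$ into $O((\kappa q)^n)$ polytopes with at most $\kappa q$ facets each. Triangulation gives the second claim. □

**5.3. Bounds Independent of the Horizon.** Let $\phi_\infty(x)$ be the least infinite-horizon cost from $x$ subject to (1)–(2). By (5), $\phi_\infty\le\phi^*$ for every $T$. For $\Phi>0$, let $X_\Phi=\{x:\phi_\infty(x)\le\Phi\}$. Choose $r\in(0,1]$ such that, from every $x$ with $|x|\le r\sqrt\Phi$, the unconstrained linear-quadratic (LQ) regulator fulfills (2) at all times with cost at most $\Phi$.

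**Theorem 5.2.** For all $\delta,\eta\in(0,1)$, there is a feedback, affine on each of

$$N\le C\,r^{-3n}\,\delta^{-(n-1)/2}\,\eta^{-n/2}\tag{13}$$

simplices with disjoint interiors, with the following property. For every $x(0)\in(1-\delta)X_\Phi$, the closed-loop state stays in the union of the simplices, (2) holds at all times, and

$$\sum_{t\ge0}\ell(x(t),u(t))\le\frac{\phi_\infty(x(0))}{1-\eta},\qquad|x(t)|^2\le\frac{4n}{r^2}\Big(1-\frac{r^2}{8n}\Big)^t|x(0)|^2.$$

**Proof.** Scaling $x,u,d$, we may assume $\Phi=1$. Consider the Hilbert space of trajectories $z=(x_k,u_k)_{k\ge0}$ of (1) with $\|z\|^2\triangleq\sum_k\ell(x_k,u_k)<\infty$. The function

$$m(z)=\min\{\theta\ge0:\ D_1x_k+D_2u_k\le\theta d\ \text{ for all }k\}$$

is continuous and sublinear. The LQ trajectory from $x$ is linear in $x$, and both its norm and its value of $m$ are at most $|x|/r$. Set

$$r_0=\frac r{2\sqrt n},\qquad\beta=\frac{\eta r_0^2}3,\qquad\epsilon=\frac{\beta r_0^2}3,\qquad\theta_0=1-\frac{\beta\delta}2,\qquad M=\frac4{r_0\delta}.$$

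We replace the constraints by a penalty:

$$\pi(z)=M\max\{m(z)-\theta_0,0\},\qquad W(x)=\min\{\|z\|+\pi(z):x_0=x\}.$$

The minimum is attained, since the objective is convex, continuous, and coercive. The function $W$ is convex and $W(x)\ge|x|$. Adding an LQ trajectory to a minimizer shows that $W$ is $(1+M)/r$-Lipschitz. On $X_0\triangleq\{|x|_1\le r/2\}$, the LQ trajectory has $m\le1/2\le\theta_0$, so it attains $W$. Outside the interior of $X_0$, we have $|x|\ge r_0$.

*Step 1: the feedback.* The set $K=\{W\le1\}$ has distance at least $r/(1+M)\ge cr^2\delta$ from the boundary of $O=\{W<2\}$, and $O$ lies in the ball of radius 2. Lemma 3.1, after rescaling, covers $K$ by simplices on which $W$ is $\epsilon/2$-flat. Since $\epsilon\ge c\eta r^4$, their number satisfies (13). Cut them by the facet hyperplanes of $X_0$ and triangulate.

On simplices in $X_0$, let $\hat z(x)$ be the LQ trajectory. On the others, let $\hat z(x)$ interpolate minimizers for $W$ at the vertices; convexity then gives $\|\hat z\|+\pi(\hat z)\le W+\epsilon$. For $x\in K$, we have $(W+\epsilon)^2\le W^2+\beta r_0^2$. Hence, in both cases,

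$$(\|\hat z(x)\|+\pi(\hat z(x)))^2\le W(x)^2+\beta|x|^2.\tag{14}$$

Moreover, $\pi(\hat z(x))>0$ only if $|x|\ge r_0$. The feedback is the first input of $\hat z(x)$.

*Step 2: decrease.* Let $x(0)\in(1-\delta)X_1$, which is a subset of $K$. Along the closed loop, write

$$W_t=W(x(t)),\quad\zeta_t=\|\hat z(x(t))\|,\quad\pi_t=\pi(\hat z(x(t))),\quad\ell_t=\ell(x(t),u(t)),\quad S_t=\sum_{k<t}\ell_k.$$

Deleting the first stage of $\hat z(x(t))$ gives $W_{t+1}\le(\zeta_t^2-\ell_t)^{1/2}+\pi_t$. With (14),

$$W_{t+1}^2\le(\zeta_t+\pi_t)^2-\ell_t\le W_t^2-(1-\beta)\ell_t.\tag{15}$$

Thus the state stays in $K$, and $S_\infty\le W_0^2/(1-\beta)\le2$. On $K$, we have $|x|\le W(x)\le|x|/r_0$. Since $\beta\le1/2$, the decay estimate follows from (15). Summing (15) and using (14) also gives

$$S_t+(\zeta_t+\pi_t)^2\le W_0^2+\beta S_{t+1}\le W_0^2+2\beta.\tag{16}$$

*Step 3: constraint fulfillment.* Define $v(\theta)=\min\{\|z\|:x_0=x(0),\ m(z)\le\theta\}$. This function is convex, nonnegative, and nonincreasing on $[1-\delta,\infty)$, and $v(1-\delta)\le1$ by scaling. Since $\theta_0\ge1-\delta/2$, its slopes beyond $\theta_0$ are at least $-2/\delta$. Also $W_0\le v(\theta_0)\le1$. Therefore,

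$$W_0^2\le v(\theta_0)^2\le v(\theta)^2+(4/\delta)(\theta-\theta_0)\qquad(\theta\ge\theta_0).\tag{17}$$

Suppose that $\theta\triangleq m(\hat z(x(t)))>1$ at some time $t$, and take the first such time. The stages applied before $t$ satisfy (2). Following them by $\hat z(x(t))$ gives a trajectory from $x(0)$ with $m\le\theta$, so $S_t+\zeta_t^2\ge v(\theta)^2$. As $\pi_t>0$, we have $\zeta_t\ge r_0$, and hence $2\zeta_t\pi_t\ge(8/\delta)(\theta-\theta_0)$. Substituting in (16) and using (17),

$$v(\theta)^2+(8/\delta)(\theta-\theta_0)\le v(\theta)^2+(4/\delta)(\theta-\theta_0)+2\beta.$$

This says $\theta\le\theta_0+\beta\delta/2=1$, a contradiction. So (2) holds at all times.

*Step 4: cost.* If $x(0)\in X_0$, then $W_0^2=\phi_\infty(x(0))$. Otherwise $\phi_\infty(x(0))\ge r_0^2$, and (17) with $\theta=1$ gives

$$W_0^2\le\phi_\infty(x(0))+2\beta\le(1+2\eta/3)\,\phi_\infty(x(0)).$$

The cost bound follows from $S_\infty\le W_0^2/(1-\beta)$ and $(1+2\eta/3)/(1-\eta/3)\le1/(1-\eta)$. □

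Let $\mathcal V$ be the set of states from which (2) can be fulfilled forever. It contains $X_f$ for every $T$, and no controller can fulfill (2) on a larger set. The next lemma is a version of known convergence estimates for controllable sets (Refs. 15–16).

**Lemma 5.1.** If (2) defines a bounded set, there is $C_0$, depending on the data other than $T$, such that $(1-\delta)\mathcal V\subseteq X_f$ whenever $\delta\in(0,1)$ and $T\ge C_0\log(2/\delta)$.

**Proof.** The set $\mathcal V$ is convex, bounded, and contains $\Omega$. Choose $a\in(0,1/2]$ with $a\mathcal V\subseteq\Omega$. By (5), $\mathcal A_K$ is stable, so $\mathcal A_K^{T_0}(a\mathcal V)\subseteq(a/2)\mathcal V$ for some $T_0$.

If $1-\delta>a$ and $y\in\mathcal V$, write $(1-\delta)y=(1-\mu)y+\mu(ay)$ with $\mu=\delta/(1-a)$. Combine an admissible infinite trajectory from $y$ and the trajectory of $\mathcal A_K$ from $ay$ with the same weights. After $T_0$ steps, the state lies in

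$$(1-\mu+\mu a/2)\mathcal V\subseteq(1-(1+a/2)\delta)\mathcal V.$$

After $O(\log(2/\delta))$ repetitions, it lies in $a\mathcal V\subseteq\Omega$, where it can be kept. □

**Corollary 5.2.** Fix the plant, weights, and constraints, and assume that (2) defines a bounded set. For $\delta,\eta\in(0,1)$, there is an exponentially stabilizing piecewise affine feedback with

$$O\big(\delta^{-(n-1)/2}\,\log^{3n/2}(2/\delta)\;\eta^{-n/2}\big)$$

cells that fulfills (2), with cost at most $\phi_\infty(x(0))/(1-\eta)$, for all $x(0)\in(1-\delta)\mathcal V$. In particular, for every $T$, its cost on $(1-\delta)X_f$ is at most $\phi^*/(1-\eta)$.

**Proof.** Lemma 5.1 and $\phi_\infty\le\phi^*=O(T)$ give $(1-\delta/2)\mathcal V\subseteq X_\Phi$ for some $\Phi\ge1$ with $\Phi=O(\log(2/\delta))$. Hence $(1-\delta)\mathcal V\subseteq(1-\delta/2)X_\Phi$. We can take $r^{-1}=O(\sqrt\Phi)$ and apply Theorem 5.2 with $\delta/2$. □

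## 6. Examples and Lower Bounds

**6.1. Relaxation of Dual Feasibility.**

**Example 6.1.** Let $n=2$, $n_u=T=1$, $\mathcal A=0$, $\mathcal B=0$, and let all weights be identities. Impose $|x|_\infty\le1$ and

$$u\ge2ax_1-a^2-1/4\qquad(a\in\mathcal I),$$

where $\mathcal I\subset(1/2,1)$ is finite. Take $\Omega$ to be the set of $x$ for which $u=0$ is admissible.

The scheme of Theorem 5.2 of Ref. 2 uses only the affine laws of active sets. Here these are $u=0$ and the right-hand sides above, which are tangents to $x_1^2-1/4$. At $x_1=a$, only the tangent at $a$ is feasible. So that scheme keeps all $|\mathcal I|+1$ laws, for every degree of relaxation.

On the other hand, $\sigma=2$, and $u^*$ is 2-Lipschitz and vanishes for $|x|\le1/2$. Thus $\Gamma$ and $\Lambda$ are bounded, and Theorem 4.1 gives $O(1/\eta)$ cells regardless of $\mathcal I$.

**6.2. Sharpness of the Bounds.** The remaining results count distinct affine expressions of the feedback, so they hold for regions of any shape.

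**Theorem 6.1.** For every $n\ge2$, there are $c,C>0$ such that the following holds for all $\eta,\delta\in(0,c]$.

(a) There is a problem (3) with $\sigma,\Gamma\le C$ and $\Lambda\le C/\delta$ for which every piecewise affine feedback that fulfills (2) with closed-loop cost at most $\phi^*/(1-\eta)$ on $X_f$ has at least $c\,\eta^{-n/2}\log^{n-1}(1/\delta)$ affine expressions.

(b) There are a problem and a level $\Phi$ with $r\ge c$ for which every piecewise affine feedback that fulfills (2) with closed-loop cost at most $\phi_\infty/(1-\eta)$ on $(1-\delta)X_\Phi$ has at least $c\,\eta^{-n/2}\delta^{-(n-1)/2}$ affine expressions.

In these problems, the numbers of inputs and constraints depend on $\eta$ and $\delta$.

**Proof.** Put $\epsilon=(4n+70)\eta\le1/2$ and $K_0=\{|x|_1\le1/2\}$.

*Step 1: a general construction.* Let $K$ be a polytope with $K_0\subseteq K\subseteq[-1,1]^n$. Let $h$ be convex, with $h\le4$ on $K$ and $h\le0$ on $K_0$. Suppose that $x^1,\dots,x^m\in K$ have values $h_j=h(x^j)\in[1,2]$, and that the affine tangents $\tau_j$ of $h$ at these points satisfy

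$$(h_k-h_j)^2+2\,[h_k-\tau_j(x^k)]\ge\epsilon\qquad(j\ne k).\tag{18}$$

Take inputs $u=(a,w)\in\mathbb R\times\mathbb R^m$, and let $e_j$ be the unit vectors of $\mathbb R^m$. Let (2) describe the convex hull $Z$ of the following points:

- $(x^j,h_j^2,\sqrt\eta\,e_j)$, for $j=1,\dots,m$;
- $(x,13,0)$, for $x\in K$;
- $(x,a,w)$, for $x\in K_0$, $|a|\le1/2$, $|w|_1\le\sqrt\eta$.

This is a polytope with the origin in its interior. Take $\mathcal A=0$, $\mathcal B=0$, $\mathcal K=0$, $T=1$, identity weights, and $\Omega=\{x:(x,0)\in Z\}$. Then (5) holds, $X_f=K$, and

$$\phi^*(x)=\phi_\infty(x)=\min\{|x|^2+|u|^2:(x,u)\in Z\}\le n+169.$$

We can take $\gamma=1/(4n)$, and $\Gamma\le C$. For $\Phi=n+169$, we have $X_\Phi=K$ and can take $r\ge c$.

The affine function $l_j=2h_j\tau_j-h_j^2$ is at most 12 on $K$ and at most $-1$ on $K_0$. Also,

$$h_k^2-l_j(x^k)=(h_k-h_j)^2+2h_j[h_k-\tau_j(x^k)].$$

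Hence $a-l_j(x)$ vanishes at the $j$th point of the first family and is at least $\epsilon$ at all other listed points. If $(x^j,a,w)\in Z$ is a convex combination that puts weight $1-\theta$ on that $j$th point, then

$$a\ge h_j^2+\theta\epsilon,\qquad|w/\sqrt\eta-e_j|\le2\theta.$$

We have $\phi^*(x^j)\le|x^j|^2+h_j^4+\eta\le n+17$. A cost of at most $\phi^*(x^j)/(1-\eta)$ therefore forces $a^2\le h_j^4+(2n+35)\eta$. Since $a^2\ge h_j^4+2\theta\epsilon$, we get $\theta\le1/4$, and so $|w/\sqrt\eta-e_j|\le1/2$.

The $w$-component of one affine expression takes values in a subspace of dimension at most $n+1$. Let $\Pi$ be the orthogonal projector onto it. Each $x^j$ served by this expression has $|\Pi e_j|^2\ge3/4$, while $\sum_j|\Pi e_j|^2\le n+1$. So at least $3m/(4n+4)$ expressions are needed.

We choose the points on the level sets $h=\lambda$, with $\lambda\in[1,2]\cap(1+\sqrt\epsilon\,\mathbb Z)$. There are at least $\epsilon^{-1/2}$ levels, and (18) is automatic for points on different levels.

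*Step 2: part (a).* Let $K=[-1,1]^n$ and

$$h(x)=4-\delta^{-1/2}\prod_i(1-x_i)^{1/n}.$$

On level $\lambda$, take the points with

$$1-x_i=(4-\lambda)\,\delta^{1/2}\exp(\xi_i),\qquad\xi\in\sqrt{n\epsilon}\,\mathbb Z^n,\qquad\sum_i\xi_i=0,\qquad|\xi|_\infty\le\tfrac14\log(1/\delta).$$

There are at least $c\,(\log(1/\delta)/\sqrt\epsilon)^{n-1}$ of them. For small $\delta$, they lie in $(1-\delta)K$, and $h\le0$ on $K_0$.

Let $\Delta$ be the difference of the vectors $\xi$ of two points on one level. Its entries sum to zero, so one of them is at least $\sqrt{n\epsilon}$. Thus

$$h_k-\tau_j(x^k)=\frac{4-\lambda}n\sum_i[\exp(\Delta_i)-1-\Delta_i]\ge\epsilon,$$

and (18) holds.

Now add the state constraint $x\in(1-\delta)K$, and restrict $\Omega$ accordingly. This does not change $\phi^*$ on the smaller cube, and $\sigma\le n!$. The function $\sqrt{\phi^*}$ was convex and bounded by $C$ on $K$, so it is $C/\delta$-Lipschitz on $(1-\delta)K$. As this cube is bounded, we can take $\Lambda\le C/\delta$. Step 1 gives (a).

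*Step 3: part (b).* Let $K$ be a polytope between the Euclidean balls of radii $1-\delta$ and 1, and let

$$h(x)=4-(1-|x|^2)/(2\delta).$$

For small $\delta$, we have $h\le0$ on $K_0$, and the levels are spheres with radii in $[1/2,1-2\delta]$. They therefore lie in $(1-\delta)K$. On each, choose at least $c(\epsilon\delta)^{-(n-1)/2}$ points at mutual distance at least $\sqrt{\epsilon\delta}$. Since $2[h_k-\tau_j(x^k)]=|x^k-x^j|^2/\delta$, condition (18) holds. Step 1 gives (b). □

**6.3. A Fixed Plant with Exponential Complexity.** The next construction uses the self-similarity of the parabola under the tent map, an idea familiar from Ref. 17.

**Theorem 6.2.** There are fixed rational data with $n=n_u=5$ and bounded constraints, satisfying (5), and constants $c_1,c_2>0$, with the following property. For every $T$, each piecewise affine state feedback that fulfills (2) at all times for all $x(0)\in X_f$ has at least $c_1\exp(c_2T)$ affine expressions.

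**Proof.** The plant is $x(t+1)=u(t)$. Write

$$x=(s_1,s_2,p_1,p_2,y),\qquad u=(s_1^+,s_2^+,p_1^+,p_2^+,y^+),\qquad e_i\triangleq p_i^+-4p_i+2s_i^++1.$$

The constraints are $|x|_\infty\le2$, $|u|_\infty\le2$, and, for $i=1,2$,

$$s_i^+\ge2|s_i|-1,\qquad e_i\le y,\qquad e_1+e_2\le y,\qquad y\ge0,\qquad y^+\le2\min\{y,1-y\}.$$

They hold strictly at $x=u=x^\circ\triangleq(0,0,1,1,1/2)$. After translating $x^\circ$ to the origin, they have the form (2) with $d>0$. Take identity weights, $\mathcal K=0$, and $\Omega=\{x:D_1x\le d\}$; then (5) holds. We compute in the untranslated coordinates.

Put $g_i=p_i-s_i^2$. Since $s_i^++1\ge2|s_i|$,

$$g_i^+=e_i+4p_i-(s_i^++1)^2\le e_i+4g_i.\tag{19}$$

It follows that $g_i^++y^+/2\le4(g_i+y/2)$. The constraints are bounded, so every admissible infinite trajectory satisfies

$$g_i+y/2\ge0\quad\text{at all times}.\tag{20}$$

For $s\in[0,1/2]^2$, let $\bar x(s)=(s_1,s_2,0,s_1^2+s_2^2-1/4,1)$. Starting there, use $s_i^+=2|s_i|-1$, $p_i^+=(s_i^+)^2$, $y^+=0$ at every step. At the first step, $e_1=4s_1^2$ and $e_2=1-4s_1^2$. Afterwards, $e_1=e_2=y=0$. All constraints hold, so $\bar x(s)\in\mathcal V$. By Lemma 5.1, for large $T$,

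$$x_\delta(s)\triangleq(1-\delta)\bar x(s)+\delta x^\circ\in X_f,\qquad\delta=2\exp(-T/C_0).$$

At $x_\delta(s)$, we have $y=1-\delta/2$, and so $y^+\le\delta$. Also $g_1=-s_1^2+O(\delta)$ and $g_2=s_1^2-1/4+O(\delta)$. Applying (20) at the successor state and using (19),

$$e_1\ge4s_1^2-O(\delta),\qquad e_2\ge1-4s_1^2-O(\delta).$$

Since $e_1+e_2\le1$, the feedback must satisfy

$$|e_1-4s_1^2|=O(\delta)\quad\text{at }x_\delta(s),\tag{21}$$

with an absolute constant.

Under one affine expression for $u$, the quantity $e_1$ at $x_\delta(s)$ equals an affine function of $s$ plus $\lambda(s_1^2+s_2^2)$, for some $\lambda$. In $e_1-4s_1^2$, the coefficients of $s_1^2$ and $s_2^2$ are then $\lambda-4$ and $\lambda$. One of them has modulus at least 2. Integrating first in that variable shows that (21) holds on a set of $s$ of area $O(\sqrt\delta)$.

These sets must cover $[0,1/2]^2$, so the number of expressions is at least a constant times $\delta^{-1/2}$. Decreasing $c_1$ accounts for the remaining small values of $T$. □

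Together with Corollary 5.1, this shows that $\sigma$ can be exponential in $T$ and that the factor $\sigma$ in (11) cannot be replaced by a polynomial in $T$.

## 7. Conclusions

We have added an a priori bound on the number of cells to the error and stability guarantees of Bemporad and Filippi. For a fixed plant with algebraic data and bounded constraints, a near-optimal explicit solution of size polynomial in the horizon exists on all of $X_f$ exactly when a feasible one does. For some plants, no feedback of polynomial size fulfills the constraints on all of $X_f$. Giving up a thin boundary layer removes the dependence on the horizon for every plant with bounded constraints.

The laws constructed here may be discontinuous, like those of Ref. 2. The constants grow with $n$, we have not bounded the offline computing time, and we do not claim that the dependence on $\Gamma$ and $r$ is optimal. The lower bounds concern lists of affine laws and do not apply to the size of composed representations such as the networks of Ref. 7.

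## References

1. Bemporad, A., Morari, M., Dua, V., and Pistikopoulos, E. N., *The Explicit Linear Quadratic Regulator for Constrained Systems*, Automatica, Vol. 38, pp. 3–20, 2002.
2. Bemporad, A., and Filippi, C., *Suboptimal Explicit Receding Horizon Control via Approximate Multiparametric Quadratic Programming*, Journal of Optimization Theory and Applications, Vol. 117, pp. 9–38, 2003.
3. Johansen, T. A., and Grancharova, A., *Approximate Explicit Constrained Linear Model Predictive Control via Orthogonal Search Tree*, IEEE Transactions on Automatic Control, Vol. 48, pp. 810–815, 2003.
4. Bemporad, A., and Filippi, C., *An Algorithm for Approximate Multiparametric Convex Programming*, Computational Optimization and Applications, Vol. 35, pp. 87–108, 2006.
5. Jones, C. N., and Morari, M., *Polytopic Approximation of Explicit Model Predictive Controllers*, IEEE Transactions on Automatic Control, Vol. 55, pp. 2542–2553, 2010.
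6. Malyuta, D., and Açıkmeşe, B., *Approximate Multiparametric Mixed-Integer Convex Programming*, arXiv:1902.10994, 2019.
7. Li, X., and You, K., *ReLU Networks for Model Predictive Control: Network Complexity and Performance Guarantees*, arXiv:2601.16764, 2026.
8. Dudley, R. M., *Metric Entropy of Some Classes of Sets with Differentiable Boundaries*, Journal of Approximation Theory, Vol. 10, pp. 227–236, 1974.
9. Arya, R., Arya, S., da Fonseca, G. D., and Mount, D. M., *Optimal Bound on the Combinatorial Complexity of Approximating Polytopes*, arXiv:1910.14459, 2019.
10. Abdelkader, A., and Mount, D. M., *Convex Approximation and the Hilbert Geometry*, arXiv:2607.28885, 2026.
11. Tholozan, N., *Volume Entropy of Hilbert Metrics and Length Spectrum of Hitchin Representations into PSL(3,R)*, Duke Mathematical Journal, Vol. 166, pp. 1377–1403, 2017.
12. Helfrich, S., Herzel, A., Ruzika, S., and Thielen, C., *An Approximation Algorithm for a General Class of Multi-Parametric Optimization Problems*, arXiv:2109.10076, 2021.
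13. Kerrigan, E. C., and Maciejowski, J. M., *Soft Constraints and Exact Penalty Functions in Model Predictive Control*, Proceedings of the UKACC International Conference on Control, Cambridge, UK, 2000.
14. Nesterov, Y., and Nemirovskii, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, Pennsylvania, 1994.
15. Schulze Darup, M., and Cannon, M., *On the Computation of λ-Contractive Sets for Linear Constrained Systems*, arXiv:1606.02919, 2016.
16. Liu, Z., and Ozay, N., *On the Convergence of the Backward Reachable Sets of Robust Controlled Invariant Sets for Discrete-Time Linear Systems*, arXiv:2207.04726, 2022.
17. Yarotsky, D., *Error Bounds for Approximations with Deep ReLU Networks*, Neural Networks, Vol. 94, pp. 103–114, 2017.
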